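\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\Ce}{C_{\mathrm{ent}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The entropic capacity of feedforward neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Baldi and Vershynin showed that the logarithm of the number of Boolean functions computable by a threshold network with layers of sizes $n_1,\ldots,n_L$ is of order $\sum_k \min(n_1,\ldots,n_k)n_kn_{k+1}$. Their lower bound comes from specially wired networks. We ask how much of this capacity a typical network uses: what is the Shannon entropy of the function computed with independent Gaussian weights? For networks whose size is subexponential in the narrowest non-output layer, we prove that the entropy is asymptotically at least half of the cubic polynomial. It is asymptotically all of it if the hidden layers are at least twice as wide as the input. In that case a random network is, with high probability, an asymptotically smallest threshold circuit for its own function. For deep networks of constant width $n$ the entropy is instead $(\kappa+o(1))Ln^3$, with an absolute constant $1/2\le\kappa<0.9$.
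\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A neural architecture determines a class of functions. Once its weights are drawn at random, as they are at initialization or in Bayesian learning, it also determines a probability distribution on that class. This paper compares the entropy of the distribution with the size of the class.

\subsection{Cardinal capacity and entropic capacity}
Consider the fully connected architecture $A(n_1,\ldots,n_L)$ of threshold neurons with Boolean inputs. Its \emph{cardinal capacity} $C(n_1,\ldots,n_L)$ is the binary logarithm of the number of functions it can compute. Baldi and Vershynin \cite{BV} proved that, under mild conditions, this capacity is equivalent up to a constant factor to
\begin{equation}\label{eq:Chat}
\widehat C=\sum_{k=1}^{L-1}\min(n_1,\ldots,n_k)\,n_kn_{k+1}.
\end{equation}

The networks that witness their lower bound are far from typical. Some neurons only copy the input forward, some inputs serve as addresses, and most of the network is switched off on any given input. It is conceivable that nearly all of the weight space is taken up by a much smaller family of functions. The well-documented bias of random networks toward simple functions \cite{VCL,Min} might suggest as much. So we ask:
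\begin{quote}
\emph{How many bits are needed to describe the function computed by a typical network?}
\end{quote}
We measure this by the \emph{entropic capacity} $\Ce(n_1,\ldots,n_L)$, the Shannon entropy of the function computed by the network with independent standard Gaussian weights and zero biases.

\subsection{Main result of the paper: the entropy formula}
Suppose that the number of neurons is subexponential in the smallest of $n_1,\ldots,n_{L-1}$. Theorem~\ref{thm:main} states that
$$
(1-o(1))\sum_{k=1}^{L-1}\min\Big(n_1,\frac{n_2}2,\ldots,\frac{n_k}2\Big)n_kn_{k+1}
\le \Ce(n_1,\ldots,n_L)\le C(n_1,\ldots,n_L)\le\widehat C .
$$
The two ends differ asymptotically by a factor of at most $2$, and they agree if each hidden layer is at least twice as wide as the input. Thus the capacity formula of \cite{BV} describes typical networks as well as extremal ones.

\subsection{Networks of constant width}
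Some loss in narrow networks is real. For $L\to\infty$ layers of width $n$, with $\log L=o(n)$, the polynomial \eqref{eq:Chat} is $(1+o(1))Ln^3$. Theorem~\ref{thm:square} gives
$$
\Ce(n,\ldots,n,1)=(\kappa+o(1))Ln^3,\qquad \tfrac12\le\kappa<0.9 .
$$
The first layers merge the $2^n$ inputs into about $2^{\kappa n}$ activation patterns, and this exponent then persists at all subexponential depths.

\section{Random neural architectures and their capacities}

\subsection{Random networks}
We work on the cube $H^n=\{-1,1\}^n$ and put $\sgn 0=1$. Let $W_1,\ldots,W_{L-1}$ be independent standard Gaussian matrices, where $W_k$ is $n_{k+1}\times n_k$, and write $W$ for the whole collection. Define
$$
F_k(x)=\sgn(W_kx),\qquad F_{j\to k}=F_{k-1}\circ\cdots\circ F_j,\qquad f=F_{1\to L}.
$$
The \emph{activation} of a neuron with weight vector $w$ on a vector $x$ is $\ip wx$.

Let $X$ be uniform on $H^{n_1}$ and independent of $W$, and put $X_k=F_{1\to k}(X)$. We denote by $\mu_k$ the law of $X_k$ given $W$. Its support $S_k=F_{1\to k}(H^{n_1})$ is the set of \emph{activation patterns} of layer $k$.

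\subsection{Definition of entropic capacity}
Logarithms denoted by $\log$, entropies $\Ent$ and mutual informations $I$ are binary.

\begin{definition}[Entropic capacity]
For a discrete random variable $Y$ with mass function $p$, let $\imath(Y)=-\log p(Y)$. The entropic capacity of $A(n_1,\ldots,n_L)$ is
$$
\Ce(n_1,\ldots,n_L)=\Ent(f)=\E\,\imath(f).
$$
\end{definition}

Entropy is at most the logarithm of the size of the support, so $\Ce\le C$.

\begin{remark}[Simple functions are overrepresented]
With probability at least $(c/n_1)^{n_1n_2}$, every neuron of the second layer computes $x_1$ or $-x_1$. A single-output network then computes $\pm x_1$, whatever its depth. So the largest atom of the law of $f$ does not decay with $L$, and our results cannot be obtained by bounding it.
\end{remark}

\subsection{Known results}
The cardinal capacity of one neuron is $(1+o(1))n^2$ by Zuev's theorem \cite{Zu}; see \cite{KKS,Xie} for refinements. For networks, \cite{BV} proves $C\le\widehat C$ when the non-output layers have at least four neurons. It also proves a matching lower bound up to a constant factor, with the sharp constant for one hidden layer. These results count functions, and give no lower bound on entropy.

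The entropy of labels under a prior is a basic quantity in Bayesian learning \cite{HKS}. The work closest to our question is by Mozeika, Li and Saad \cite{MLS}, who studied $\Ent(f)$ in the limit of infinite width by methods of statistical physics. They found that, for sign activations, the law of $f$ approaches the uniform distribution on odd functions as the depth grows. The learnability of deep random sign networks is studied in \cite{DGKP}. The information that a hidden layer carries about the input, which is a different quantity from $\Ent(f)$, was computed at fixed depth in \cite{Gab,CX}. We are not aware of an earlier determination of $\Ent(f)$ for deep networks of finite width.

\subsection{Asymptotic notation}
The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and $K$ denotes an absolute constant that may change from line to line. Put
$$
N=\sum_{k=1}^Ln_k,\qquad P=\sum_{k=1}^{L-1}n_kn_{k+1},\qquad n_*=\min(n_1,\ldots,n_{L-1}).
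$$
Our assumption on the architecture is
\begin{equation}\label{eq:A}
\e:=\sqrt{\frac{\log N}{n_*}}\le\e_0,
\end{equation}
where $\e_0>0$ is a small absolute constant. It implies that $N$ and $n_*$ are large, and that $1/N\le n_*^{-1/2}\le\e$. It resembles the assumption of \cite{BV} but is somewhat stronger, since it compares each layer with earlier layers as well as later ones.

\section{Overview of new results}

\subsection{An entropy formula}
Define
$$
t_k=\min\Big(n_1,\frac{n_2}2,\ldots,\frac{n_k}2\Big),\qquad
\check C=\sum_{k=1}^{L-1}t_kn_kn_{k+1}.
$$
Then $\check C\ge\widehat C/2$, and
\begin{equation}\label{eq:PlogN}
P\log N=\e^2n_*P\le2\e^2\check C .
\end{equation}

\begin{theorem}[Entropy formula]\label{thm:main}
If $L\ge2$ and \eqref{eq:A} holds, then $\E(\check C-\imath(f))_+\lesssim\e\check C$. Consequently,
$$
(1-O(\e))\,\check C\le\Ce(n_1,\ldots,n_L)\le C(n_1,\ldots,n_L)\le\widehat C .
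$$
If $n_k\ge2n_1$ for all $1<k<L$, then $\Ce(n_1,\ldots,n_L)=(1-O(\e))\,n_1P$.
\end{theorem}

\subsection{Random networks are incompressible}
A \emph{threshold circuit} is any acyclic network of threshold gates, not necessarily layered, with arbitrary real weights and biases.

\begin{corollary}[Incompressibility]\label{cor:inc}
Assume \eqref{eq:A} and let $0<t<1$. With probability $1-O(\e/t)$, every threshold circuit that computes $f$ has more than $(1-t)\check C/n_1$ wires. If $n_k\ge2n_1$ for all $1<k<L$, this bound is $(1-t)P$.
\end{corollary}

At constant width $n$, the circuit complexity of $f$ therefore grows linearly with the depth, for exponentially many layers.

\subsection{Networks of constant width}

\begin{theorem}[Constant width]\label{thm:square}
There is an absolute constant $\kappa\in[1/2,0.9)$ with the following property. Let $n_1=\cdots=n_{L-1}=n$ and $1\le n_L\le n$. If $n,L\to\infty$ and $\log L=o(n)$, then
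$$
\Ce(n_1,\ldots,n_L)=(\kappa+o(1))Ln^3,
$$
and $n^{-1}\log|S_{L-1}|\to\kappa$ in probability. Moreover, $\Ce(n_1,\ldots,n_L)\le2^{(\kappa+o(1))n}$ uniformly over all depths $L$.
\end{theorem}

The last bound is exponentially smaller than the entropy $2^{n-1}$ of a uniformly random odd function, which is the limit found in \cite{MLS} at infinite width.

\subsection{New tools}
We reveal the first $O(\log N)$ bits of every weight, which costs little entropy by \eqref{eq:PlogN}. We then show that $f$ determines many further bits. For each neuron $v$, there are many inputs on which $v$ is almost tied, all other neurons have a clear margin, and the output depends on $v$. On such inputs the output reports the value of $v$. We call this \emph{self-multiplexing}. A random layer also sends these inputs to a set of nearly full rank (\emph{random enrichment}). Together they confine most weights of $v$ to exponentially short intervals (\emph{pinning}).

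The first two tools are random counterparts of the multiplexing and enrichment constructions of \cite{BV}. Reading a neuron from inputs near its boundary is a familiar idea in model extraction \cite{RK,CJM}. Our second moment count of near ties follows the one used for random number partitioning \cite{KKLO}. The Markov chain of distances between two trajectories is standard in physics, and its absorption probability was studied in \cite{BP}.

\subsection{Paper roadmap}
Section~\ref{s:pairs} collects estimates for pairs of inputs, and Section~\ref{s:upper} gives the upper bound. Section~\ref{s:coll} shows that inputs rarely collide. Sections~\ref{s:rank}--\ref{s:pin} develop the three tools and prove Theorem~\ref{thm:main} and Corollary~\ref{cor:inc}. Section~\ref{s:square} proves Theorem~\ref{thm:square}.

\section{Useful estimates for pairs of inputs}\label{s:pairs}

\subsection{Distances and overlaps}
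For $x,x'\in H^m$, let $d(x,x')$ be the fraction of coordinates in which they differ. Their \emph{overlap} is $q(x,x')=\ip x{x'}/m=1-2d(x,x')$. A Gaussian neuron separates them with probability
$$
\phi(d)=\frac1\pi\arccos q=\frac2\pi\arcsin\sqrt d .
$$
So after a layer of width $m'$, their distance is distributed as $\mathrm{Bin}(m',\phi(d))/m'$. By Hoeffding's inequality, the new overlap $q'$ satisfies
\begin{equation}\label{eq:hoef}
\PP\{|q'-\psi(q)|\ge t\}\le2e^{-m't^2/2},\qquad \psi(q):=\frac2\pi\arcsin q .
\end{equation}

\begin{lemma}[Overlaps]\label{lem:overlap}
Assume \eqref{eq:A}. Fix two points of $H^{n_j}$, and let $q_i$ be the overlap of their images in layer $i$. With probability at least $1-N^{-50}$, the following holds for all $j<i<L$. If $q_j\ge-1/2$, then $q_i\ge-1/2$. If $|q_j|\le1/2$, then
$$
|q_i|\le(2/3)^{i-j}|q_j|+33\sqrt{\frac{\log N}{\min(n_{j+1},\ldots,n_i)}} .
$$
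\end{lemma}

\begin{proof}
By \eqref{eq:hoef}, with the stated probability $|q_i-\psi(q_{i-1})|\le11\sqrt{\log N/n_i}\le1/6$ for all these $i$. The function $\psi$ is increasing, and $|\psi(q)|\le2|q|/3$ for $|q|\le1/2$. Both claims follow by induction.
\end{proof}

Put $\eta=44\e$. Call a measure $\mu$ on a cube \emph{diffuse} if $(\mu\otimes\mu)\{|q|>\eta\}\le N^{-40}$. Two independent uniform inputs have $|q|\le11\e$ with probability at least $1-N^{-50}$. So under \eqref{eq:A}, Lemma~\ref{lem:overlap} and Markov's inequality give
\begin{equation}\label{eq:diffuse}
\PP\{\mu_k\text{ is diffuse}\}\ge1-1/N,\qquad 1\le k<L .
\end{equation}

\subsection{Near ties}
Let $g$ be standard normal. For $0<\rho\le1$, define
$$
b_\rho(t)=\frac{\mathbf 1\{|t|\le\rho\}}{\PP\{|g|\le\rho\}},\qquad \tilde b_\rho(t)=\sgn(t)\,b_\rho(t).
$$
Then $\E b_\rho(g)=1$ and $b_\rho\le3/\rho$.

\begin{lemma}[Two near ties]\label{lem:band}
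If $g,g'$ are jointly normal and standard, with correlation $q\in(-1,1)$, then
$$
\E\, b_\rho(g)b_\rho(g')\le\frac1{\sqrt{1-q^2}},\qquad
\big|\E\,\tilde b_\rho(g)\tilde b_\rho(g')\big|\le\frac{2\rho}{1-q^2}.
$$
\end{lemma}

\begin{proof}
Given $g$, the variable $g'$ is normal with mean $qg$ and variance $\sigma^2=1-q^2$. The probability that it falls in $[-\rho,\rho]$ is largest when the mean is zero. It is therefore at most $\PP\{|g|\le\rho/\sigma\}\le\PP\{|g|\le\rho\}/\sigma$, which gives the first bound.

The $N(0,\sigma^2)$ density is even and $(4\sigma^2)^{-1}$-Lipschitz. The function $\tilde b_\rho$ is odd almost everywhere, and $\int|\tilde b_\rho|\le6$. Hence $|\E[\tilde b_\rho(g')\mid g]|\le6\rho/(4\sigma^2)$ whenever $|g|\le\rho$. This gives the second bound.
\end{proof}

For $x\ne\pm x'$ in $H^m$, we will use the estimate $1-q(x,x')^2\ge2/m$.

\section{Entropic capacity: upper bounds}\label{s:upper}

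A set of $M$ points in $\R^m$ carries at most
\begin{equation}\label{eq:cover}
2\sum_{i=0}^{m-1}\binom{M-1}i\le2M^{m-1}
\end{equation}
strict sign patterns of linear functionals \cite{Co}. Applying this in dimension $m+1$ shows that it carries at most $2M^m$ threshold functions with bias.

\begin{proposition}[Upper bound]\label{prop:upper}
$\Ce(n_1,\ldots,n_L)\le\sum_{k=1}^{L-1}n_kn_{k+1}\,\E\log|S_k|$.
\end{proposition}

\begin{proof}
By the chain rule, $\Ent(f)\le\sum_k\Ent(F_{1\to k+1}\mid F_{1\to k})$. Almost surely no activation vanishes, so $S_k=-S_k$ and $|S_k|\ge2$. Given $F_{1\to k}$, each neuron of layer $k+1$ computes one of at most $|S_k|^{n_k}$ functions, by \eqref{eq:cover}.
\end{proof}

\section{Activation patterns: collisions}\label{s:coll}

Let $h$ be the binary entropy function, and let $h_2(p)=-\log(p^2+(1-p)^2)$. The factor $2$ in Theorem~\ref{thm:main} comes from the following inequality.

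\begin{lemma}\label{lem:scalar}
There is an absolute constant $c_0>0$ such that, for all $d\in[0,1]$,
$$
h_2(\phi(d))\ge h(d)+c_0\min\{h(d),1-h(d)\}.
$$
\end{lemma}

\begin{proof}
By symmetry and continuity, we may assume $0<d<1/2$. Put $q=1-2d$, $p=\phi(d)$ and $u=1-2p$, so that $q=\sin(\pi u/2)$.

Suppose $u\le1/2$. Concavity of the sine gives $q\ge\sqrt2\,u$, and so
$$
(1-h(d))\ln2=\sum_{i\ge1}\frac{q^{2i}}{2i(2i-1)}>u^2\ge\ln(1+u^2)=(1-h_2(p))\ln2 .
$$
The ratio $(1-h_2(p))/(1-h(d))$ tends to $8/\pi^2$ as $u\to0$. By compactness it is bounded away from $1$ on $(0,1/2]$, as required.

Suppose $u\ge1/2$, that is, $p\le1/4$. Since $h_2$ is concave, $h_2(p)\ln2\ge4p\ln(8/5)\ge1.87p$. Let $y=\sqrt d=\sin(\pi p/2)$, so that $y\le\min(\pi p/2,\,0.4)$. The function $y(1-2\ln y)$ increases on $(0,0.4]$ and is below $1.14$ there. Hence
$$
h(d)\ln2\le d\ln(e/d)=y^2(1-2\ln y)\le1.8p .
$$
Thus $h_2(p)\ge1.03\,h(d)$.
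\end{proof}

\begin{proposition}[Collisions are rare]\label{prop:coll}
For every architecture and every $k\le L$, we have $\E\,\mu_k(X_k)\le N^K2^{-t_k}$.
\end{proposition}

\begin{proof}
Let $d_j$ be the distance between the images in layer $j$ of two independent uniform inputs. Then $\E\mu_k(X_k)=\PP\{d_k=0\}$. Write $t=t_k$.

Let $j<k$ and $m=n_{j+1}$, so that $m\ge2t$. Given $d_j=d$, the coordinates that disagree in layer $j+1$ are marked by a vector $B\in\{0,1\}^m$ of independent Bernoulli variables with mean $p=\phi(d)$. The Cauchy--Schwarz inequality and the bound $\binom mi\le2^{mh(i/m)}$ give
$$
\E\,2^{-mh(|B|/m)/2}
\le\Big(\sum_b\PP\{B=b\}^2\Big)^{1/2}\Big(\sum_b2^{-mh(|b|/m)}\Big)^{1/2}
\le\sqrt{m+1}\;2^{-mh_2(p)/2}.
$$
By Jensen's inequality with the exponent $2t/m\le1$,
\begin{equation}\label{eq:step}
\E\big[2^{-th(d_{j+1})}\mid d_j=d\big]\le N2^{-th_2(\phi(d))}.
\end{equation}

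Put $a=N^{1/c_0}$ and $V(d)=\min\{1,a2^{-th(d)}\}$. We claim that
$$
\E[V(d_{j+1})\mid d_j=d]\le V(d)+a^2N2^{-t}.
$$
If $th(d)\le\log a$, then $V(d)=1$ and there is nothing to prove. If $t(1-h(d))\le\log a$, then \eqref{eq:step} and Lemma~\ref{lem:scalar} bound the left side by $aN2^{-th(d)}\le a^2N2^{-t}$. In the remaining case they bound it by $aN2^{-th(d)}a^{-c_0}=V(d)$.

Since $t\le n_1$, we also have
$$
\E V(d_1)\le a\sum_{i=0}^{n_1}2^{-n_1(1-h(i/n_1))-th(i/n_1)}\le aN2^{-t}.
$$
Therefore $\PP\{d_k=0\}\le\E V(d_k)\le a^2N^22^{-t}$.
\end{proof}

\section{The rank of a layer: random enrichment}\label{s:rank}

We assume \eqref{eq:A} throughout Sections~\ref{s:rank}--\ref{s:pin}. For a measure $\nu$ on a cube, write $\Sigma(\nu)=\sum_x\nu(x)xx^\top$.

\begin{lemma}[Random enrichment]\label{lem:rank}
For $k<L$, the expected number of eigenvalues of $\Sigma(\mu_k)$ below $2N^{-8}$ is $O(\e n_k)$.
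\end{lemma}

\begin{proof}
For $k=1$ the matrix is the identity. Let $k\ge2$ and condition on $\mu_{k-1}$. By \eqref{eq:diffuse}, we may assume that it is diffuse. Let $w_i$ be the rows of $W_{k-1}$, and put $\rho=N^{-3}$. In $L^2(\mu_{k-1})$, consider the functions
$$
\sigma_i(x)=\sgn\ip{w_i}x,\qquad \chi_i(x)=\tilde b_\rho\big(\ip{w_i}x/\sqrt{n_{k-1}}\big).
$$
We show that these two systems are nearly biorthogonal. In each second moment below, we apply Lemma~\ref{lem:band} to the pairs with $|q|\le\eta$. The other pairs contribute at most $9\rho^{-2}N^{-40}$.

The variable $\ip{\chi_i}{\sigma_i}$ has mean $1$ and variance $O(\e^2)$. So the set $D=\{i:\ip{\chi_i}{\sigma_i}\ge1/2\}$ misses $O(\e n_k)$ indices on average. For $i\ne l$, independence of $w_i$ and $w_l$ gives $\E\ip{\chi_i}{\sigma_l}^2\le5\rho$. So with probability $1-O(1/N)$, the off-diagonal part of the matrix $(\ip{\chi_i}{\sigma_l})$ has Frobenius norm at most $1/4$.

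On this event, every $u$ supported in $D$ satisfies
$$
\frac{\|u\|^2}4\le\Big\langle\sum_iu_i\chi_i,\sum_iu_i\sigma_i\Big\rangle
\le3N^{7/2}\|u\|\,\big(u^\top\Sigma(\mu_k)u\big)^{1/2}.
$$
Hence $u^\top\Sigma(\mu_k)u\ge2N^{-8}\|u\|^2$ on a subspace of dimension $|D|$. The min-max principle completes the proof.
\end{proof}

\section{Hidden neurons: self-multiplexing}\label{s:mux}

Fix a neuron $v$ in layer $k+1$, with weight vector $w_v$, and put $\tau=N^{-11}$. For $x\in H^{n_k}$, let $x^\pm_{k+1}$ be the vector $F_k(x)$ with its coordinate $v$ overwritten by $\pm1$. For later layers, put $x^\pm_j=F_{k+1\to j}(x^\pm_{k+1})$.

\begin{definition}[Selection]
The point $x$ \emph{selects} $v$ if $x^+_L\ne x^-_L$ and the following activations all have absolute value at least $\tau$: those of the neurons other than $v$ in layer $k+1$ on $x$, and those of the neurons in each layer $j>k+1$ on both $x^+_{j-1}$ and $x^-_{j-1}$.
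\end{definition}

Selection does not depend on $w_v$. It can be a rare event, because a narrow layer is likely to erase the effect of one neuron in a much wider layer. We compensate for this by attaching weights to the selecting points.

\begin{lemma}[Self-multiplexing]\label{lem:mux}
There are random variables $\xi_x\in[0,N^6]$, for $x\in H^{n_k}$, jointly independent of $(W_1,\ldots,W_{k-1},w_v)$, such that:
\begin{enumerate}
\item $\xi_x=0$ unless $x$ selects $v$;
\item $1-O(\e)\le\E\xi_x\le1$;
\item $\E\xi_x\xi_{x'}\le1+O(\e)$ whenever $|q(x,x')|\le\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each of the at most $2N$ activations in the definition is, given its input, normal with variance at least $1$. So the margin requirement fails with probability at most $2N\tau$. If $k+1=L$, we can take $\xi_x$ to be the indicator that $x$ selects $v$. Assume from now on that $k+1<L$.

\subsubsection*{Step 1. Construction}
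Put $j_0=k+1$. Let $j_{i+1}$ be the smallest $j>j_i$ such that $j=L$ or $n_j\le n_{j_i}^{2/3}$, and stop at $j_r=L$. For $0\le i<r$, put
$$
m_i=n_{j_i},\qquad \lambda_i=\max(m_i^{2/3},n_*)\le m_i .
$$
Every layer $j$ with $j_0\le j<j_{i+1}$ has width at least $\lambda_i$. For $i<r-1$ we have $n_*\le m_{i+1}\le m_i^{2/3}\le m_i/4$. Therefore
\begin{equation}\label{eq:sums}
\prod_im_i\le N^3,\qquad \sum_im_i^{-1/2}\le2n_*^{-1/2},\qquad \sum_i\lambda_i^{-1}\le3/n_* .
\end{equation}

Write $x^\pm_{j_{i+1}-1}=y_i\pm z_i$, and note that $y_i\perp z_i$. Let $\hat y_i=y_i/\|y_i\|$, or a fixed unit vector if $y_i=0$. Let $w^{(i)}$ be the weight vector of the first neuron in layer $j_{i+1}$. Define
$$
\zeta_x=\prod_{i=0}^{r-1}b_{1/m_i}\big(\ip{w^{(i)}}{\hat y_i}\big),\qquad
\xi_x=\zeta_x\,\mathbf 1\{x\text{ selects }v\}.
$$
Then $\zeta_x\le\prod_i3m_i\le N^6$. Each factor has conditional mean $1$ given the earlier layers, so $\E\zeta_x=1$.

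\subsubsection*{Step 2. The first moment}
Consider the probability measure $\mathbb Q=\zeta_x\PP$. Under $\mathbb Q$ the layers are generated one after another as before, except that $|\ip{w^{(i)}}{\hat y_i}|$ is conditioned to be at most $1/m_i$. The margin requirement fails with $\mathbb Q$-probability at most $2N^7\tau$. It remains to show that $\mathbb Q\{x_L^+=x_L^-\}=O(\e)$.

Let $d_j=d(x_j^+,x_j^-)$, so that $d_{j_0}>0$. Condition on the layers up to $j_i$, and suppose that $d_{j_i}>0$. Then $d_{j_i}\ge1/m_i$. For $j_i<j<j_{i+1}$ we have $n_j\ge\lambda:=\lambda_i$, and hence
$$
\E_{\mathbb Q}\big[e^{-\lambda d_j}\mid d_{j-1}=d\big]
=\big(1-\phi(d)(1-e^{-\lambda/n_j})\big)^{n_j}
\le e^{-\lambda\sqrt d/\pi}\le e^{-\lambda d}+e^{-\lambda/\pi^2}.
$$
Use the middle bound at the first step and the last bound at all further steps. Markov's inequality then gives
$$
\mathbb Q\{d_{j_{i+1}-1}<1/m_i\}\le e\big(e^{-m_i^{1/6}/\pi}+Ne^{-n_*/\pi^2}\big).
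$$
This also holds trivially when $j_{i+1}=j_i+1$.

Suppose that $d_{j_{i+1}-1}\ge1/m_i$, so that $\|z_i\|\ge\|y_i\|/\sqrt{m_i}$. The first neuron of layer $j_{i+1}$ separates the two trajectories if $|\ip{w^{(i)}}{z_i}|>|\ip{w^{(i)}}{y_i}|$. This is almost sure if $y_i=0$. Otherwise the right side is at most $\|y_i\|/m_i$, while $\ip{w^{(i)}}{z_i}$ is still $N(0,\|z_i\|^2)$. So separation fails with probability at most $m_i^{-1/2}$.

Summing over $i$ and using \eqref{eq:A} and \eqref{eq:sums}, we obtain $\mathbb Q\{d_L=0\}=O(\e)$.

\subsubsection*{Step 3. The second moment}
Let $|q(x,x')|\le\eta$, and mark the objects associated with $x'$ by primes. By \eqref{eq:hoef}, the four overlaps between $x^\pm_{k+1}$ and $(x')^\pm_{k+1}$ are $O(\e)$, except with probability $N^{-50}$. Apply Lemma~\ref{lem:overlap} to all six pairs formed by these four points. Outside an event of probability $O(N^{-50})$, the following holds in each layer $j=j_{i+1}-1$:
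$$
\|y_i\|^2,\ \|y_i'\|^2\ge n_j/4,\qquad
|\ip{y_i}{y_i'}|\lesssim n_j\Big((2/3)^i\e+\sqrt{\log N/\lambda_i}\Big).
$$
Thus $|\ip{\hat y_i}{\hat y_i'}|\le\theta_i$, where the numbers $\theta_i$ are deterministic and $\sum_i\theta_i^2=O(\e^2)$ by \eqref{eq:sums}.

The event $|\ip{\hat y_i}{\hat y_i'}|\le\theta_i$ is determined before $w^{(i)}$ is drawn. So we can integrate out the layers from last to first using Lemma~\ref{lem:band}, and get
\[
\E\zeta_x\zeta_{x'}\le\prod_i(1-\theta_i^2)^{-1/2}+O(N^{12-50})\le1+O(\e).\qedhere
\]
\end{proof}

\section{Networks with arbitrarily many layers: pinning}\label{s:pin}

The next theorem converts the diversity of activation patterns into entropy of the function.

\begin{theorem}[From patterns to functions]\label{thm:transfer}
Assume \eqref{eq:A}. Suppose that the numbers $s_1,\ldots,s_{L-1}\ge0$ satisfy
\begin{equation}\label{eq:atoms}
\PP\{\mu_k(X_k)>2^{-s_k}\}\le N^{-10},
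\end{equation}
and put $R=\sum_ks_kn_kn_{k+1}$. Then $\E(R-\imath(f))_+\lesssim\e R+P\log N$.
\end{theorem}

\subsection{Pinning one neuron}
Call an input \emph{$k$-regular} if all its activations in layers $2,\ldots,k$ have absolute value at least $\tau$, and its image in layer $k$ has $\mu_k$-mass at most $2^{-s_k}$. Restrict the uniform measure to the $k$-regular inputs, and let $\nu_k$ be the image of this restriction under $F_{1\to k}$. Then $\nu_k\le\mu_k$, the atoms of $\nu_k$ are at most $2^{-s_k}$, and $\nu_k$ depends only on $W_1,\ldots,W_{k-1}$.

A \emph{witness} for a neuron $v$ of layer $k+1$ is a point in the support of $\nu_k$ that selects $v$.

\begin{lemma}[Pinning]\label{lem:pin}
Assume \eqref{eq:atoms} and $s_k\ge80\log N$. For each neuron $v$ of layer $k+1$, there is a set $J_v\subset\{1,\ldots,n_k\}$, depending on $W$, with $\E|J_v|\ge(1-O(\e))n_k$ and the following property. If $u$ is supported in $J_v$ and
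$$
\sgn\ip{w_v+u}x=\sgn\ip{w_v}x\quad\text{for every witness }x,
$$
then $\|u\|\le N^{53}2^{-s_k}$.
\end{lemma}

\begin{proof}
Write $m=n_k$, $s=s_k$, $\nu=\nu_k$ and $w=w_v$. We will discard several events of probability $O(1/N)$, and on them we set $J_v=\emptyset$.

\subsubsection*{Step 1. Normalization}
The expected mass of $\mu_k-\nu$ is at most $N\tau+N^{-10}=2N^{-10}$. So we may assume that this mass is at most $N^{-9}$, which gives $\|\Sigma(\mu_k)-\Sigma(\nu)\|\le N^{-8}$. We may also assume that $\mu_k$, and hence $\nu$, is diffuse. Let $r$ be the number of eigenvalues of $\Sigma(\nu)$ that are at least $N^{-8}$. By Lemma~\ref{lem:rank}, $\E(m-r)=O(\e m)$.

Condition on $W_1,\ldots,W_{k-1}$. Choose an $r\times m$ matrix $T$ with $T\Sigma(\nu)T^\top=I_r$ and $\|T\|\le N^4$. Then
\begin{equation}\label{eq:white}
\|Tx\|^2\le N^9,\qquad \sum_{x,x'}\nu(x)\nu(x')\ip{Tx}{Tx'}^2=r .
\end{equation}

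\subsubsection*{Step 2. The near ties span most directions}
Put $\rho=N^{40}2^{-s}\le N^{-40}$, and define
$$
\omega_x=\xi_x\,b_\rho\big(\ip wx/\sqrt m\big),\qquad
\Omega=\sum_x\nu(x)\,\omega_x\,xx^\top .
$$
Only witnesses contribute to this sum. We have
$$
\E\|T\Omega T^\top-I_r\|_F^2=\sum_{x,x'}\nu(x)\nu(x')\ip{Tx}{Tx'}^2\,\E(\omega_x-1)(\omega_{x'}-1).
$$
Since $w$ is independent of the variables $\xi_x$, Lemmas~\ref{lem:band} and \ref{lem:mux} bound the last expectation from above as follows.
\begin{itemize}
\item If $|q|\le\eta$, the bound is $O(\e)$.
\item If $\eta<|q|<1$, the bound is $N^{13}$. These pairs have mass at most $N^{-40}$.
\item If $x'=\pm x$, the bound is $4N^{12}/\rho$. These pairs have mass at most $2^{1-s}$.
\end{itemize}
By \eqref{eq:white}, the whole sum is at most $O(\e r)+N^{-9}+8N^{-10}=O(\e m)$. So on average only $O(\e m)$ eigenvalues of $T\Omega T^\top$ are below $1/2$. Let $r'$ be the number of eigenvalues of $\Omega$ that are at least $N^{-8}/2$. Since $\|T\|\le N^4$, the unconditional mean of $m-r'$ is $O(\e m)$.

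\subsubsection*{Step 3. Choosing coordinates}
We use the standard maximal volume argument. Let $Q$ be the $m\times r'$ matrix of orthonormal eigenvectors for these eigenvalues. Choose a set $J_v$ of $r'$ rows for which the square submatrix $Q_J$ has the largest absolute determinant. By Cramer's rule, the entries of $QQ_J^{-1}$ lie in $[-1,1]$. Hence $\|Q_J^{-1}\|=\|QQ_J^{-1}\|\le N$.

For $u$ supported in $J_v$, it follows that $u^\top\Omega u\ge\frac12N^{-8}\|Q^\top u\|^2\ge\frac12N^{-10}\|u\|^2$. Since $|\ip ux|\le\sqrt N\|u\|$, we get
\begin{equation}\label{eq:l1}
\sum_x\nu(x)\,\omega_x\,|\ip ux|\ge2N^{-11}\|u\| .
\end{equation}

\subsubsection*{Step 4. The near ties lie on both sides}
Let $\beta=\sum_x\nu(x)\,\omega_x\sgn(\ip wx)\,x$. The second bound of Lemma~\ref{lem:band}, with the pairs $x'=\pm x$ treated separately, gives
$$
\E\|\beta\|^2\le N^{13}\big(N\rho+3\rho^{-1}2^{1-s}\big)\le2N^{-26}.
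$$
Also $\E\sum_x\nu(x)\omega_x\le1$. So we may assume that $\|\beta\|\le N^{-11}$ and $\sum_x\nu(x)\omega_x\le N$.

Let $u$ be as in the statement. For every witness $x$,
$$
|\ip ux|\le|\ip{w+u}x|+|\ip wx|=\sgn(\ip wx)\ip ux+2|\ip wx| .
$$
Multiply by $\nu(x)\omega_x$ and sum, noting that $|\ip wx|\le\rho\sqrt N$ whenever $\omega_x>0$. Together with \eqref{eq:l1}, this yields
$$
2N^{-11}\|u\|\le N^{-11}\|u\|+2\rho N^{3/2}.
$$
Hence $\|u\|\le N^{13}\rho=N^{53}2^{-s}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:transfer}}
For a neuron $v$ of layer $k+1$, write $k(v)=k$. Take $J_v$ from Lemma~\ref{lem:pin} if $s_{k(v)}\ge80\log N$, and put $J_v=\emptyset$ otherwise. Let $U=\lfloor N^{13}W\rfloor$, with the floor taken entrywise, and consider the discrete random variable
$$
Y=\big(f,\,U,\,(J_v)_v\big).
$$

Suppose that two weight assignments $W$ and $W'$ give the same value of $Y$. On any Boolean vector, the activations of corresponding neurons then differ by at most $N^{-12}<\tau$. Let $x$ be a witness for $v$ under $W$, coming from a $k$-regular input $x^0$, where $k=k(v)$. Run $W'$ on $x^0$. By regularity, it produces $x$ in layer $k$. Since $x$ selects $v$, it then follows the trajectory $(x_j^+)$ or the trajectory $(x_j^-)$, according to the sign of $\ip{w_v'}x$. These trajectories have different outputs, and $W$ and $W'$ agree on $x^0$. Therefore $\sgn\ip{w_v'}x=\sgn\ip{w_v}x$.

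Now fix a level set of $Y$, and fix all the weights outside the sets $J_v$. By Lemma~\ref{lem:pin}, the resulting section of the level set lies in a box whose sides have length $N^{53}2^{-s_{k(v)}}$ in the coordinates of $J_v$. The Gaussian density is at most $1$, so Fubini's theorem gives
$$
\imath(Y)\ge\sum_v|J_v|\,s_{k(v)}-53P\log N .
$$
Since $R=\sum_vn_{k(v)}s_{k(v)}$, it follows that $\E(R-\imath(Y))_+\lesssim\e R+P\log N$.

Finally, $\imath(Y)-\imath(f)$ is nonnegative, and its mean is $\Ent(Y\mid f)\le\Ent(U)+P\lesssim P\log N$. Adding the two estimates proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
By Proposition~\ref{prop:coll} and Markov's inequality, \eqref{eq:atoms} holds with $s_k=(t_k-K\log N)_+$. Then $R\le\check C\le R+KP\log N$. Theorem~\ref{thm:transfer} and \eqref{eq:PlogN} give $\E(\check C-\imath(f))_+\lesssim\e\check C$, and the lower bound follows. The bound $C\le\widehat C$ is from \cite[Section~5]{BV}. If all hidden layers have at least $2n_1$ neurons, then $\check C=\widehat C=n_1P$. \qed

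\subsection{Proof of Corollary~\ref{cor:inc}}
We may assume $t\ge\e$. Let $\mathcal F$ be the class of maps $H^{n_1}\to H^{n_L}$ computed by threshold circuits with at most $(1-t)\check C/n_1\le P$ wires. A gate without incoming wires is constant, and unless it is an output it can be absorbed into the biases. So $2P$ gates suffice, and there are $N^{O(P)}$ wiring diagrams.

Given the functions computed by its predecessors, a gate of fan-in $m$ computes one of at most $2^{n_1m+1}$ functions, by Section~\ref{s:upper}. Using \eqref{eq:PlogN}, we get
$$
\log|\mathcal F|\le(1-t)\check C+O(P\log N)\le(1-t/2)\check C .
$$
Theorem~\ref{thm:main} and Markov's inequality now give
$$
\PP\{f\in\mathcal F\}\le\PP\{\imath(f)<(1-t/4)\check C\}+2^{-t\check C/4}\lesssim\e/t .
$$
This proves the corollary. \qed

\section{Networks of constant width: the plateau}\label{s:square}

Until the last subsection, we consider an infinite sequence of layers of width $n$. Constants denoted by $c$ may now depend on the fixed parameters $\ell,\gamma,\delta$, but not on $n$. Define
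$$
\kappa_\ell(n)=\frac1n\Ent(X_{\ell+1}\mid W)=-\frac1n\,\E\log\mu_{\ell+1}(X_{\ell+1}).
$$
This quantity does not increase with $\ell$.

\subsection{The constant $\kappa$}
We need the following special case of a theorem of Chen and Xia \cite[Theorem~1.1]{CX}. Let $\varphi\not\equiv0$ be a bounded smooth function with bounded derivatives of all orders. Put $\tilde X_1=X$ and $\tilde X_{j+1}=\varphi(W_j\tilde X_j/\sqrt n)$. Let $Y=\sqrt\beta\,\tilde X_{\ell+1}+G$, where $G$ is an independent standard Gaussian vector. Then, for fixed $\ell$ and $\beta$, the sequence $I(X;Y\mid W)/n$ converges as $n\to\infty$. (Their statement concerns the expected free energy, which equals $-\frac12-\frac{\ln2}nI(X;Y\mid W)$.)

\begin{lemma}\label{lem:kappa}
The limits $\kappa_\ell=\lim_n\kappa_\ell(n)$ exist, and $\kappa:=\inf_\ell\kappa_\ell$ lies in $[1/2,0.9)$.
\end{lemma}

\begin{proof}
Take $\varphi(t)=\tanh(at)$, and let $e_j=\E\|\tilde X_j-X_j\|^2/n$, so that $e_1=0$. The normalized activation of a neuron on $X_j$ is standard normal. It differs from the one on $\tilde X_j$ by a variable of mean square $e_j$. Hence, for every $t>0$,
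$$
e_{j+1}\le8t+4e_j/t^2+(1-\tanh at)^2 .
$$
By induction, $\sup_ne_{\ell+1}\to0$ as $a\to\infty$. Next,
$$
I(X;Y\mid W)=n\kappa_\ell(n)-\Ent(X_{\ell+1}\mid Y,W)+I(X;Y\mid X_{\ell+1},W).
$$
The last term is at most $\frac n2\log(1+\beta e_{\ell+1})$, by the capacity of the Gaussian channel. Each coordinate of $\sgn Y$ differs from that of $X_{\ell+1}$ with probability at most $p=4e_{\ell+1}+e^{-\beta/8}$. So if $p\le1/2$, Fano's inequality bounds the conditional entropy by $nh(p)$. Choosing $\beta$ large and then $a$ large, we see that $\kappa_\ell(n)$ is a uniform limit of convergent sequences. Hence it converges.

Jensen's inequality and Proposition~\ref{prop:coll} give $\kappa_\ell\ge1/2$ for every $\ell$.

For the upper bound, note that $X_2$ is uniform on $H^n$, so $n(1-\kappa_1(n))=I(X_2;W_1)$. Let $V=W_1^\top X_2/\sqrt n$. If $X_2$ and $W_1$ were independent, $V$ would be standard Gaussian. Under their joint law, $\sqrt n\,V$ is a sum of $n$ vectors that are independent given $X$. Each has mean $\sqrt{2/(\pi n)}\,X$ and mean square norm $n$. So $\E\|V\|^2=n(1+\alpha)$ with $\alpha=\frac2\pi(1-\frac1n)$. The variational formula for relative entropy gives
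$$
I(X_2;W_1)\ln2\ge\sup_{\lambda<1/2}\Big(\lambda n(1+\alpha)+\frac n2\ln(1-2\lambda)\Big)=\frac n2\big(\alpha-\ln(1+\alpha)\big).
$$
Therefore $\kappa\le\kappa_1\le1-\big(2/\pi-\ln(1+2/\pi)\big)/(2\ln2)<0.9$.
\end{proof}

\subsection{Concentration of the fibers}
Call two points \emph{$\delta$-close} if their distance $d$ satisfies $\min(d,1-d)\le\delta$. Let $\Phi=F_{1\to\ell+1}$. For $x\in H^n$, let $p(x)$ be the fraction of $y\in H^n$ with $\Phi(y)=\Phi(x)$. Let $p_\delta(x)$ be the fraction for which $\Phi(y)$ is $\delta$-close to $\Phi(x)$.

\begin{lemma}[Fibers]\label{lem:fibers}
Fix $\ell\ge1$, $\gamma>0$ and $\delta\in(0,1/4)$ with $h(\delta)\le\gamma/2$. For large $n$ and each $x\in H^n$, with probability at least $1-e^{-cn}$,
$$
2^{-(\kappa_\ell+4\gamma)n}\le p(x)\le p_\delta(x)\le2^{-(\kappa_\ell-4\gamma)n}.
$$
\end{lemma}

\begin{proof}
Changing the signs of columns of $W_1$ shows that the law of $(p(x),p_\delta(x))$ does not depend on $x$. Let $B(z)$ be the set of points that are $\delta$-close to $z$. Then
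$$
\E\big[p_\delta(X)/p(X)\mid W\big]\le\sum_z\mu_{\ell+1}(B(z))\le2^{1+h(\delta)n}.
$$
So, except with probability $2^{1-\gamma n/2}$,
\begin{equation}\label{eq:doubling}
p_\delta(x)\le2^{\gamma n}p(x).
\end{equation}

Choose $\delta/2=\delta_{\ell+1}>\delta_\ell>\cdots>\delta_1>0$ so that $\phi(\delta_j)^{\delta_{j+1}/2}\le1/16$. A pair at distance at most $\delta_j$ is sent by $F_j$ to distance more than $\delta_{j+1}/2$ with probability at most $2^n\phi(\delta_j)^{n\delta_{j+1}/2}\le8^{-n}$. So, except with probability $\ell2^{-n}$,
\begin{equation}\label{eq:cont}
d(y,y')\le\delta_j\ \Longrightarrow\ d(F_j(y),F_j(y'))\le\delta_{j+1}/2
\qquad\text{for all }y,y'\text{ and }j\le\ell .
\end{equation}
Let $\mathcal R$ be the event that \eqref{eq:doubling} and \eqref{eq:cont} hold, and put $Z=-n^{-1}\log p(x)\in[0,1]$.

Suppose that $W,W'\in\mathcal R$ differ in at most $\delta_1n/2$ of their $\ell n$ rows. By \eqref{eq:cont} and induction, the two images of any input in layer $j$ are at distance at most $\delta_j$. So $\Phi(y)=\Phi(x)$ implies $d(\Phi'(y),\Phi'(x))\le\delta$. This gives $p(x)\le p'_\delta(x)\le2^{\gamma n}p'(x)$, and by symmetry $|Z-Z'|\le\gamma$.

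By the bounded differences inequality \cite{McD}, two events at Hamming distance at least $t$ in a product of $M$ probability spaces satisfy $\PP(A)\PP(B)\le e^{-t^2/M}$. Let $z$ be a median of $Z$. Apply this bound to $\mathcal R\cap\{Z\le z\}$ and $\mathcal R\cap\{Z>z+\gamma\}$, and likewise to the other tail. We obtain $\PP\{|Z-z|>\gamma\}\le e^{-cn}$.

Since $\E Z=\kappa_\ell(n)$, we have $|z-\kappa_\ell|\le2\gamma$ for large $n$. Together with \eqref{eq:doubling}, this proves the lemma.
\end{proof}

\subsection{From fixed depth to exponential depth}

\begin{proposition}[The plateau]\label{prop:plateau}
For every $\gamma>0$ there are $k_0$ and $c>0$ such that, for large $n$:
\begin{enumerate}
\item $\E|S_k|\le2^{(\kappa+6\gamma)n}$ for all $k\ge k_0$;
\item $\PP\{\mu_k(X_k)>2^{-(\kappa-7\gamma)n}\}\le e^{-cn}$ for all $k\le e^{cn}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first part, choose $\ell$ with $\kappa_\ell\le\kappa+\gamma$. The map $F_{k\to k+\ell}$ is independent of $S_k$. It has at most $2^{(\kappa+5\gamma)n}$ fibers of density at least $2^{-(\kappa+5\gamma)n}$. By Lemma~\ref{lem:fibers}, each point lies in such a fiber except with probability $e^{-cn}$. Hence
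$$
\E|S_{k+\ell}|\le2^{(\kappa+5\gamma)n}+e^{-cn}\,\E|S_k| .
$$
Iterate this $\lceil1/c\rceil$ times, and note that $|S_k|$ does not increase with $k$.

For the second part, choose $\delta\in(0,1/4)$ with $h(\delta)\le\gamma/2$ and $h(1/2-\delta)\ge1-\gamma/2$. Let $(X_j')$ be the trajectory of a second, independent uniform input. Call layer $j$ \emph{close} if $X_j$ and $X_j'$ are $\delta$-close, \emph{far} if their distance is within $\delta$ of $1/2$, and \emph{intermediate} otherwise.

\subsubsection*{Step 1. Intermediate stretches are short}
There is $a=a(\delta)>0$ such that $|\psi(q)|\le|q|-2a$ for all intermediate overlaps $q$. By \eqref{eq:hoef}, a step from an intermediate layer decreases $|q|$ by at least $a$, except with probability $2e^{-a^2n/2}$. Any $\lceil1/a\rceil$ consecutive steps between intermediate layers must include an exception. By the Markov property, we can therefore fix a new $\ell=\ell(\delta)$ such that, for large $n$, any given $\ell$ consecutive layers are all intermediate with probability at most $2^{-n}$.

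\subsubsection*{Step 2. From far to close}
Let $\mathcal G$ be the following event: for all $j<t\le\min(j+\ell,k)$, the fraction of $y\in H^n$ for which $F_{j\to t}(y)$ is $\delta$-close to $X_t$ is at most $2^{-(\kappa-4\gamma)n}$. This event depends only on $(W,X)$. Since $X_j$ is independent of $F_{j\to t}$ and $\kappa_{t-j}\ge\kappa$, Lemma~\ref{lem:fibers} gives $\PP(\mathcal G^c)\le k\ell e^{-c'n}$ for some $c'>0$.

The law of $(X_j,X_j')$ is invariant under signed permutations of the coordinates. So, given $X_j$ and the distance $d$, the point $X_j'$ is uniform on a Hamming sphere. If $y$ is at distance $d$ from $X_j$ and $|d-1/2|\le\delta$, it follows that
$$
\PP\{X_j'=y\mid X_j\}\le\binom n{dn}^{-1}\le(n+1)2^{-h(d)n}\le2^{\gamma n}2^{-n}.
$$
For $j=1$, the final bound holds for every $y$. The pair $(X_j,X_j')$ is independent of $F_{j\to t}$. Hence, for each of the above pairs $(j,t)$,
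$$
\PP\{\mathcal G\text{ holds},\ j\text{ is far or }j=1,\ t\text{ is close}\}\le2^{-(\kappa-5\gamma)n}.
$$

\subsubsection*{Step 3. Collisions}
Suppose that $X_k=X_k'$, and let $t\le k$ be the first close layer. There are three possibilities: $t=1$; the $\ell$ layers before $t$ exist and are all intermediate; or some $j\in[t-\ell,t)$ is far or equal to $1$. Consequently,
$$
\E\,\mathbf 1_{\mathcal G}\,\mu_k(X_k)=\PP\{\mathcal G,\ X_k=X_k'\}
\le2^{1-(1-\gamma/2)n}+k2^{-n}+k\ell\,2^{-(\kappa-5\gamma)n}.
$$
If $k\le e^{cn}$ with $c$ small enough, this is at most $2^{-(\kappa-6\gamma)n}$. By Markov's inequality, the probability in the second part is then at most $2^{-\gamma n}+k\ell e^{-c'n}\le e^{-cn}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:square}}
Fix a small $\gamma>0$. We have $\log N=o(n)$ and $P=(1+o(1))Ln^2$. The second part of Proposition~\ref{prop:plateau} verifies \eqref{eq:atoms} with $s_k=(\kappa-7\gamma)n$, so Theorem~\ref{thm:transfer} gives
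$$
\Ce\ge(\kappa-7\gamma-o(1))Ln^3 .
$$
The first part, Jensen's inequality and Proposition~\ref{prop:upper} give
$$
\Ce\le k_0n^3+(\kappa+6\gamma)Ln^3 .
$$
Letting $\gamma\to0$ proves the entropy formula.

By Markov's inequality, the first part also gives $|S_{L-1}|\le2^{(\kappa+7\gamma)n}$ with probability $1-o(1)$. By the second part, with probability $1-o(1)$ at least half of the mass of $\mu_{L-1}$ lies in atoms of size at most $2^{-(\kappa-7\gamma)n}$. On that event $|S_{L-1}|\ge2^{(\kappa-7\gamma)n-1}$. This proves the convergence in probability.

Finally, let $L$ be arbitrary. If $L\le k_0$, then $\Ce\le k_0n^3$. If $L>k_0$, then $f$ is determined by $F_{1\to k_0}$ and a map from $S_{k_0}$ to $H^{n_L}$. So $\Ce\le k_0n^3+n\,\E|S_{k_0}|\le2^{(\kappa+7\gamma)n}$ for large $n$. \qed

\section{Open questions}

\subsection{The value of $\kappa$}
Lemma~\ref{lem:kappa} obtains $\kappa$ as an iterated limit of quantities for which \cite{CX} gives variational formulas. We have not evaluated this limit. Does it have a closed description?

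\subsection{Other shapes}
Consider a deep network with $n$ inputs and hidden layers of a common width $m$. Is the entropy per weight asymptotic to $\min(n,\kappa m)$? Our results confirm this for $m=n$ and for $m\ge2n$.

\subsection{Other weights and transfer functions}
We treated Gaussian weights, zero biases and exact computation of $f$. It would be useful to know how the formulas change with random biases, with ReLU hidden units, or when $f$ need only be approximated.

\section{Conclusion}

The cubic polynomial of Baldi and Vershynin gives the description length of a typical threshold network within an asymptotic factor of $2$. For wide hidden layers it is asymptotically exact, and each weight carries about $n_1$ bits. In a deep network of constant width $n$, inputs merge, and each weight carries about $\kappa n$ bits.

\end{document}
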